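\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Near-Optimal Lifted Model Construction for Positive Pairwise Factor Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-Optimal Lifted Model Construction}
\institute{}
\maketitle

\begin{abstract}
Lifted inference is efficient when the random variables of a model fall into few groups of exchangeable variables.
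Learned models have such groups only approximately, and since approximate commutativity is not closed under unions, choosing the groups is an optimisation problem.
We solve this problem up to constant factors for factor graphs with positive potentials, at most two arguments per factor, and a common range of fixed size.
For every fixed $\eta>0$, our algorithm takes a model and a number $g$ and returns, in expected polynomial time, a lifted model with at most $(1+\eta)g$ groups.
Its Chan--Darwiche distance from the input is within a constant factor of that of the best distribution with $g$ groups.
The factor does not depend on $g$, on the number of variables, or on the strength of the potentials.
At most $g$ groups can be attained in fixed-parameter time, but not in polynomial time under the exponential time hypothesis.
With three arguments per factor, constant-factor approximation is NP-hard even if $O(g)$ groups are allowed.
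The main tool is an algorithm that clusters the rows of a matrix in the cut norm.
It also yields weakly regular partitions of graphs with a multiplicative error guarantee.
\end{abstract}

\section{Introduction}

A factor graph (FG) describes a distribution over many random variables (randvars) as a product of small functions.
If the randvars split into $g$ groups, and permuting values inside the groups never changes a probability, then only the histogram of each group matters.
For fixed $g$ and a fixed range, queries can then be answered in polynomial time, however densely the model is connected~\cite{Milch,Niepert}.
Estimation errors and evidence destroy these symmetries, so in practice one replaces the model by a symmetric model nearby.
Luttermann et al.~\cite{Source} formalise such a replacement through \emph{$\varepsilon$-commutativity} and bound the error it causes.
They also show that $\varepsilon$-commutativity, unlike exact commutativity, is not closed under unions of overlapping argument sets.
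There is therefore no canonical grouping, and an error bound for one grouping leaves open whether another would have been far better.
We study the resulting question: \emph{Can one efficiently find a lifted model that is almost as accurate as the best one with a given number of groups?}

\paragraph{Previous work.}
Lifted inference originates with Poole~\cite{Poole}, and Milch et al.~\cite{Milch} added counting randvars.
Colour passing with commutative factors recovers exact symmetries from an FG~\cite{ACP,Detection}.
Its approximate variants compare potentials entry by entry, and their error bounds add up over the factors~\cite{ApproxLMC,Source}.
Other methods symmetrise the evidence by Boolean matrix factorisation~\cite{Evidence} or by clustering~\cite{Venugopal}, relax colour refinement~\cite{Kayali}, or correct a given symmetric approximation by sampling~\cite{Asymmetric}.
To our knowledge, none of them is guaranteed to come close to the best approximation of the joint distribution.

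The matching problem for graphs asks for a block model that is close in the cut norm.
The weak regularity lemma of Frieze and Kannan~\cite{Frieze} gives an additive error guarantee, which is uninformative when the optimal error is small.
Riondato et al.~\cite{Riondato} obtain constant factors for entrywise norms and also study the cut norm.
Entrywise guarantees do not transfer to the cut norm: the absolute entries of an $n\times n$ Hadamard matrix sum to $n^2$, whereas its cut norm is at most $n^{3/2}$.
We know of no earlier polynomial-time algorithm that uses $O(g)$ groups and approximates the optimal cut norm error within a factor independent of both $n$ and $g$.

Our proofs draw on several known ideas.
These are Grothendieck factorisation as an algorithmic tool~\cite{Alon,Tropp}, spectral projection before clustering~\cite{Kumar}, reweighting by leverage scores or by a top eigenspace~\cite{Cohen,Diakonikolas}, filtering and rerouting for $k$-median relaxations~\cite{Charikar,Lin}, and symmetrisation with contraction for randomly sampled matrices~\cite{Ledoux,Rudelson}.

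\paragraph{Our contributions.}
Let $\opt_g$ be the smallest Chan--Darwiche distance between the input and any distribution with at most $g$ groups of exchangeable randvars.
For positive pairwise FGs with a common range of size $q$, we construct in expected polynomial time a lifted model with at most $(1+\eta)g$ groups at distance $O_\eta(q^6)\cdot\opt_g$.
With an additional factor $2^{O(g^2\log 2g)}$ in the running time, $g$ groups suffice (Theorem~\ref{th:main}).
No assumption is made on how the asymmetries arise.
Both results follow from a clustering theorem for arbitrary real matrices (Theorem~\ref{th:cluster}).
We then show that a polynomial-time algorithm needs both the slack in the number of groups, assuming the exponential time hypothesis (Theorem~\ref{th:exact}), and the restriction to pairwise factors, unless NP-hard problems are easy (Theorem~\ref{th:ternary}).
The results are theoretical: our constants are large, and we report no experiments.

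\paragraph{Structure of this paper.}
Section~\ref{sec:background} fixes notation.
Section~\ref{sec:model} extends $\varepsilon$-commutativity to whole models and translates it into a matrix norm.
Section~\ref{sec:algorithm} develops the algorithm, and Section~\ref{sec:limits} establishes its limits.
Three longer proofs appear in Appendix~\ref{app:proofs}.

\section{Background}\label{sec:background}

We consider randvars $R_1,\dots,R_n$, $n\ge2$, with common range $\{0,\dots,q-1\}$, $q\ge2$.
For an assignment $\br$ and a permutation $\pi$ of $[n]=\{1,\dots,n\}$, let $\br_\pi=(r_{\pi(1)},\dots,r_{\pi(n)})$.
We write $\osc f=\max f-\min f$.

\begin{definition}[Factor Graph]
An FG $M$ is a collection of factors, each mapping the assignments of some randvars to non-negative potentials.
With $\psi$ denoting the product of all factors, $M$ encodes the distribution $P_M\propto\psi$.
We call $M$ \emph{positive} if all potentials are positive, and \emph{pairwise} if every factor has at most two arguments.
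\end{definition}

All FGs in this paper are positive and are given by rational log-potentials.

\begin{definition}[$\varepsilon$-Commutative Factor~\cite{Source}]
A factor $\phi$ is \emph{$\varepsilon$-com\-mu\-ta\-tive} with respect to a set $\boldsymbol C$ of its arguments if $\phi(\br)\le(1+\varepsilon)\phi(\br_\pi)$ for every $\br$ and every $\pi$ that moves only positions in $\boldsymbol C$.
\end{definition}

\begin{definition}[Chan--Darwiche Distance~\cite{Chan}]
For positive distributions $P$ and $P'$, let $D_{CD}(P,P')=\osc\ln(P/P')$.
\end{definition}

If $D_{CD}(P,P')\le d$, then every conditional probability under $P'$ is within a factor $e^{\pm d}$ of its value under $P$.
Inspecting the factors one at a time does not reveal how close a model is to being symmetric.

\begin{example}
Let $\phi(a,b)=2^{a-b}3^{ab}$ on $\{0,1\}^2$, and let $M$ consist of $\phi(R_1,R_2)$, $\phi(R_2,R_3)$ and $\phi(R_3,R_1)$.
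Since $\phi(1,0)=4\phi(0,1)$, no factor is $\varepsilon$-commutative for any $\varepsilon<3$.
The powers of two cancel in the product, however, so $\psi$ is exactly commutative.
\end{example}

\section{Approximate Commutativity of a Whole Model}\label{sec:model}

We apply the definition to $\psi$ itself and allow several groups at once.
For a partition $\G$ of $[n]$, let $\Sym(\G)$ be the set of permutations that map every group to itself.
A distribution is \emph{$\G$-exchangeable} if it is invariant under $\Sym(\G)$.

\begin{definition}[Asymmetry]
Let $f=\ln\psi$.
The \emph{asymmetry} of $\G$ and its optimum over partitions with at most $g$ groups are
\[
\alpha(\G)=\max_{\br,\ \pi\in\Sym(\G)}\bigl(f(\br)-f(\br_\pi)\bigr),
\qquad
\opt_g=\min_{|\G|\le g}\alpha(\G).
\]
\end{definition}

If $\G$ consists of a set $\boldsymbol C$ and singletons, then $\psi$ is $\varepsilon$-commutative with respect to $\boldsymbol C$ exactly when $\alpha(\G)\le\ln(1+\varepsilon)$.

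\subsection{Replacement of a Model by a Lifted Model}

Let $\bar f(\br)$ be the mean of $f(\br_\pi)$ over $\pi\in\Sym(\G)$, and let $M_\G$ be the model with log-potential $\bar f$.
The next proposition shows that only the choice of $\G$ is difficult.

\begin{proposition}\label{prop:distance}
The minimum of $D_{CD}(P_M,P')$ over all positive $\G$-exchangeable distributions $P'$ equals $\alpha(\G)$.
Moreover, $D_{CD}(P_M,P_{M_\G})\le2\alpha(\G)$.
\end{proposition}

\begin{proof}
If $f'$ is invariant under $\Sym(\G)$, then
$f(\br)-f(\br_\pi)=(f-f')(\br)-(f-f')(\br_\pi)\le\osc(f-f')$.
For $f'(\br)=\min_\pi f(\br_\pi)$ we have $0\le f-f'\le\alpha(\G)$, so the bound is attained.
Finally, $|f-\bar f|\le\alpha(\G)$.
\qed
\end{proof}

A pairwise model has a unique representation
\begin{equation}\label{eq:canonical}
f(\br)=f(\boldsymbol 0)+\sum_i h_i(r_i)+\sum_{i<j}J_{ij}(r_i,r_j)
\end{equation}
in which $h_i$ and $J_{ij}$ vanish whenever an argument is $0$.
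We view $J_{ij}$ as a matrix indexed by the non-zero range values and put $J_{ji}=J_{ij}^\top$.
The parameters $\bar h_i$ and $\bar J_{ij}$ of $\bar f$ are the means of $h_{i'}$ and $J_{i'j'}$ over $i'$ in the group of $i$ and $j'\ne i'$ in the group of $j$.
Thus $M_\G$ is again pairwise, and it needs only one table per group and one per pair of groups.

\subsection{Reduction to the Cut Norm}

For a matrix $E$ with rows $E_i\in\mathbb R^m$, we use the cut norm in the form
\[
\|E\|=\max_{v\in[-1,1]^m}\sum_i|\ip{E_i}{v}|.
\]
It is invariant under transposition and does not increase when passing to a submatrix.
Averaging over random sign vectors $v$ gives
\begin{equation}\label{eq:rowmax}
\sum_i\max_j|E_{ij}|\le\|E\|.
\end{equation}
Let $\Pi_\G$ be the doubly stochastic matrix that replaces each row by the mean of its group.
For a matrix $A$, put $\cost(\G)=\|A-\Pi_\G A\|$.
If the rows of $C$ are constant on each group, then $A-\Pi_\G A=(I-\Pi_\G)(A-C)$, and hence
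\begin{equation}\label{eq:centres}
\cost(\G)\le2\|A-C\|.
\end{equation}

We would like to describe $R_i$ by the row of its parameters.
The obstacle is that $J_{ii}$ is undefined, and the appropriate value, the interaction inside the unknown group of $i$, may be much larger than $\opt_g$.
A nearest neighbour supplies a good enough substitute.

\begin{definition}[Parameter Matrix]
Let $d(i,i')$ be the largest absolute entry of $J_{ij}-J_{i'j}$ over all $j\notin\{i,i'\}$, or $0$ if $n=2$.
Let $\nu(i)\ne i$ minimise $d(i,\cdot)$, and set $J_{ii}=(J_{i\nu(i)}+J_{i\nu(i)}^\top)/2$.
Row $i$ of the \emph{parameter matrix} $A$ has the entry $h_i(a)$ in column $a$ and the entry $J_{ij}(a,b)$ in column $(j,a,b)$, for $j\in[n]$ and $a,b\ne0$.
\end{definition}

\begin{lemma}\label{lem:reduction}
For the parameter matrix of a positive pairwise FG and every partition $\G$,
\[
\alpha(\G)\le4q^2\cost(\G)
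\qquad\text{and}\qquad
\cost(\G)\le640q^4\alpha(\G).
\]
\end{lemma}

The proof is given in Appendix~\ref{app:proofs}.

\section{Near-Optimal Groups}\label{sec:algorithm}

Let $A$ now be any $n\times m$ matrix and let $g\le n$.
Let $\G^*$ minimise the cost among partitions with at most $g$ groups, and put $C^*=\Pi_{\G^*}A$ and $\delta=\|A-C^*\|$.
The algorithm knows neither $\G^*$ nor $\delta$.
If $A$ has at most $g$ distinct rows, it groups equal rows at cost zero.
Otherwise, \eqref{eq:rowmax} gives $\delta\ge\delta_0>0$, where $\delta_0$ is the smallest distance between two distinct rows in the maximum norm.

The algorithm reduces the rank of $A$, finds $O(g)$ groups, and then removes surplus groups.
We treat eigendecompositions and semidefinite programmes as solvable in polynomial time.
Polynomially many bits of precision suffice, because $\delta_0$ has polynomial length and constant factors may be lost.

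We need two tools.
The first rests on the semidefinite programme
\[
\gamma(E)=\min\Bigl\{\tfrac12\Bigl(\sum_i\lambda_i+\sum_j\mu_j\Bigr)\ \Big|\
\begin{pmatrix}\Diag\lambda&E\\E^\top&\Diag\mu\end{pmatrix}\succeq0\Bigr\}.
\]
Grothendieck's inequality, in its dual form~\cite{Alon,Tropp}, states that
\begin{equation}\label{eq:grothendieck}
\|E\|\le\gamma(E)\le2\|E\|.
\end{equation}
It lets us pass to Euclidean space.
We write $|\cdot|$ for Euclidean length, and for a family of vectors $(e_i)_i$ we put
\[
\NN\bigl((e_i)_i\bigr)=\max_{|\theta|\le1}\sum_i|\ip{e_i}{\theta}|.
\]

\begin{lemma}\label{lem:euclid}
Let $F$ have rows $F_l\in\mathbb R^m$, and let $\Gamma\ge\gamma(F)$ be positive.
One can compute a positive probability vector $\omega$ and a linear map $U$ such that
$\sum_l(UF_l)(UF_l)^\top/\omega_l\preceq I$, and
$\|E\|\le2\Gamma\,\NN((UE_i)_i)$ for every matrix $E$ with $m$ columns.
\end{lemma}

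\begin{proof}
Increase optimal vectors $\lambda,\mu$ for $F$ until they are positive, keeping their sums at $s_\lambda+s_\mu\le4\Gamma$.
The Schur complement gives $\sum_lF_lF_l^\top/\lambda_l\preceq\Diag\mu$.
The first claim follows with $\omega=\lambda/s_\lambda$ and $U=(s_\lambda\Diag\mu)^{-1/2}$.
For $v\in[-1,1]^m$, we have $\ip{E_i}{v}=\ip{UE_i}{U^{-1}v}$ and $|U^{-1}v|^2\le s_\lambda s_\mu\le4\Gamma^2$.
\qed
\end{proof}

The second tool is a standard estimate. It controls random choices with no dependence on the dimension.

\begin{lemma}\label{lem:sampling}
Independent random vectors $V_l$ with finitely many values satisfy
\[
\E\,\NN\bigl((V_l)_l\bigr)\le\max_{|\theta|\le1}\sum_l\E|\ip{V_l}{\theta}|+2\Bigl(\sum_l\E|V_l|^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $s_l$ be independent random signs.
By symmetrisation, the left side exceeds the first term by at most $2\E\max_\theta\sum_ls_l|\ip{V_l}{\theta}|$.
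The contraction principle~\cite[Thm.~4.12 and its proof]{Ledoux} says that applying a $1$-Lipschitz function to each term does not increase such an expected maximum.
The excess is therefore at most $2\E\max_\theta\sum_ls_l\ip{V_l}{\theta}=2\E|\sum_ls_lV_l|$.
Jensen's inequality finishes the proof.
\qed
\end{proof}

\subsection{Reduction of the Rank}

A singular value decomposition removes the error $A-C^*$ only after rows and columns have been suitably weighted.
The weights depend on the unknown $C^*$, but we can approach them iteratively.

\begin{lemma}\label{lem:rank}
One can compute in polynomial time a matrix $B$ of rank less than $2g$ with $\|A-B\|\le48\delta$.
\end{lemma}

\begin{proof}
If $\min(n,m)<2g$, take $B=A$.
Otherwise let $D=n+m$.
For a positive probability vector $w\in\mathbb R^D$ and an $n\times m$ matrix $E$, put
\[
\hat E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},
\qquad
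\hat E_w=(\Diag w)^{-1/2}\,\hat E\,(\Diag w)^{-1/2}.
\]
Let $\beta(w)$ be the $2g$-th largest eigenvalue of $\hat A_w$.
Let $V$ be spanned by $2g$ top eigenvectors, and let $\ell$ be the diagonal of the orthogonal projection onto $V$, so that $\sum_i\ell_i=2g$.
Starting from the uniform vector, iterate
\[
w\leftarrow(1-\tau)w+\tau w',
\qquad\text{where }\ \tau=\frac1{2D},\quad w'_i=\frac{\ell_i}{4g}+\frac1{2D}.
\]
All iterates are probability vectors with entries at least $\tau$.

By \eqref{eq:grothendieck}, applied to $C^*-A$, there is a probability vector $w^*$ with $\hat A-\hat C^*\preceq4\delta\Diag w^*$.
Since $C^*$ has rank at most $g$, the matrix $\hat C^*_w$ has at most $g$ positive eigenvalues.
Hence $V$ contains a $g$-dimensional subspace on which the quadratic form of $\hat C^*_w$ is non-positive.
Each unit vector $u$ in this subspace satisfies
\[
\beta(w)\le u^\top\hat A_wu\le4\delta\sum_i\frac{w^*_i}{w_i}u_i^2.
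\]
Summing over an orthonormal basis gives $g\beta(w)\le4\delta\sum_iw_i^*\ell_i/w_i$.

Suppose that $\beta(w)>96\delta$.
Then $\sum_iw_i^*w_i'/w_i>6$.
As $\tau w_i'/w_i\le1$, the step increases $\Psi=\sum_iw_i^*\ln w_i$ by at least
\[
\ln(1-\tau)+\sum_iw^*_i\ln\Bigl(1+\frac{\tau w'_i}{w_i}\Bigr)
\ge-2\tau+\frac\tau2\sum_i\frac{w_i^*w_i'}{w_i}>\tau.
\]
Initially $\Psi=-\ln D$, and always $\Psi\le0$.
Among the first $\lceil2D\ln D\rceil+1$ iterates, the one with the smallest $\beta(w)$ therefore has $\beta(w)\le96\delta$.

Split this $w$ into its row part $w^{(1)}$ and column part $w^{(2)}$.
Then $\beta(w)$ is the $2g$-th singular value of $(\Diag w^{(1)})^{-1/2}A(\Diag w^{(2)})^{-1/2}$.
Keep the first $2g-1$ singular components and undo the scaling to obtain $B$.
Then
\[
\|A-B\|\le\beta(w)\Bigl(\sum_iw^{(1)}_i\sum_jw^{(2)}_j\Bigr)^{1/2}\le\beta(w)/2\le48\delta.
\]
\qed
\end{proof}

\subsection{Selection of Representatives}

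We next round a fractional assignment of rows to representatives.
Rounding schemes for $k$-median are tailored to one metric.
Here each direction $\theta$ defines its own metric, and a single outcome must be good for all of them.

\begin{lemma}\label{lem:rounding}
Let $u_1,\dots,u_n$ be vectors, let $e_{iz}=u_i-u_z$, let $p$ be a positive probability vector, and let $1\le K\le 2n$.
Suppose that non-negative numbers $x_{iz},y_z$ satisfy
\begin{equation}\label{eq:lp}
\sum_zx_{iz}=1,\qquad x_{iz}\le y_z,\qquad\sum_zy_z\le K,
\end{equation}
and that $S=\sum_{i,z}(x_{iz}/p_i)\,e_{iz}e_{iz}^\top$ satisfies $S\preceq I$ and $\tr S\le K$.
Then one can sample in expected polynomial time a map $\sigma\colon[n]\to[n]$ with
\[
\E|\sigma([n])|\le600K
\qquad\text{and}\qquad
\E\,\NN\bigl((u_i-u_{\sigma(i)})_i\bigr)\le56.
\]
\end{lemma}

\begin{proof}
\emph{Preparation.}
We call the first index of $x_{iz}$ a \emph{row} and the second a \emph{candidate}.
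Fewer than $K$ rows have $p_i>1/K$.
For these, set $\sigma(i)=i$ and omit them from all sums over rows.
The remaining rows satisfy
\begin{equation}\label{eq:second}
\sum_{i,z}x_{iz}|e_{iz}|^2\le\tr S/K\le1.
\end{equation}
For each candidate, define
\[
P_z=\sum_ix_{iz}p_i,\qquad
Q_z=\sum_i\frac{x_{iz}}{p_i}|e_{iz}|^2,\qquad
W_z(\theta)=\sum_ix_{iz}|\ip{e_{iz}}{\theta}|,
\]
and the rate $\rho_z=256(y_z+KP_z)$.
Then $\sum_zP_z\le1$, $\sum_zQ_z\le K$ and $\sum_z\rho_z\le512K$.
Delete candidates with $P_z=0$.
Replace each other candidate by $\lceil\rho_z\rceil$ copies that share its values $x_{iz}$ and $y_z$ equally, so that all rates are at most one.
For every set $Z$ of candidates, Cauchy--Schwarz and $S\preceq I$ give
\begin{equation}\label{eq:first}
\sum_{z\in Z}W_z(\theta)\le\Bigl(\sum_{z\in Z}P_z\Bigr)^{1/2}\qquad\text{for }|\theta|\le1.
\end{equation}

\emph{Rounds.}
Let $Z_0$ contain all candidates.
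In round $t=0,1,\dots$, a row $i$ is \emph{active} if $\sum_{z\in Z_t}x_{iz}>1/2$.
The round has three steps.
\begin{enumerate}
\item Open each $z\in Z_t$ independently with probability $\rho_z$, and let $\xi^t_z$ indicate this event.
\item Call an active row $i$ \emph{covered} if $\sum_{z\in Z_t}\xi_z^tx_{iz}/\rho_z\ge1/4$.
\item Retire $z\in Z_t$ if covered rows contribute at least half of its \emph{load} $\sum_{i\text{ active}}x_{iz}$. This includes load zero. The other candidates form $Z_{t+1}$.
\end{enumerate}
Given $Z_t$, the sum in step~2 has mean above $1/2$ and variance at most $\sum_zx_{iz}^2/\rho_z\le1/256$.
By Chebyshev's inequality, an active row is uncovered with probability at most $1/16$.
By Markov's inequality, a candidate survives the round with probability at most $1/8$.
Hence
\begin{equation}\label{eq:survival}
\Pr[z\in Z_t]\le8^{-t}.
\end{equation}
All candidates retire after $O(\log n)$ rounds in expectation, and at most $\frac87\cdot512K$ are opened in expectation.
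Since $\sigma$ will map the remaining rows to opened candidates, this proves the first bound.

\emph{Routing.}
Fix the outcome of all rounds.
Independently for each row $i$, choose a path $i\to z\to i'\to z'$ as follows, and set $\sigma(i)=z'$.
\begin{enumerate}
\item Choose $z$ proportionally to $x_{iz}$ among the candidates retired in rounds in which $i$ was active. Let $t$ be the round in which $z$ retired.
\item Choose $i'$ proportionally to $x_{i'z}$ among the rows covered in round $t$.
\item Choose $z'\in Z_t$ proportionally to $\xi^t_{z'}x_{i'z'}/\rho_{z'}$.
\end{enumerate}
The candidates available in the first step have total weight at least $1/2$.
So the step $i\to z$ has probability at most $2x_{iz}$.
The expected number of paths reaching $z$ is thus at most twice its load in round $t$, which is at most four times the covered part of this load.
Hence at most $4x_{i'z}$ paths use $z\to i'$ in expectation.
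Summing over $z$, at most four paths reach $i'$ via round $t$ in expectation.
As $i'$ is covered, at most $16\xi_{z'}^tx_{i'z'}/\rho_{z'}$ of them continue to $z'$ in expectation.

\emph{Error.}
We have $u_i-u_{z'}=e_{iz}-e_{i'z}+e_{i'z'}$.
Put $T_t=\max_{|\theta|\le1}\sum_{z\in Z_t}\xi_z^tW_z(\theta)/\rho_z$.
Let $\E'$ denote expectation over the paths only.
The path counts, together with \eqref{eq:second} and \eqref{eq:first}, give for $|\theta|\le1$
\begin{align}
\sum_i\E'|\ip{u_i-u_{\sigma(i)}}{\theta}|&\le6+16\sum_tT_t,\label{eq:mean}\\
\sum_i\E'|u_i-u_{\sigma(i)}|^2&\le3\Bigl(6+16\sum_t\sum_{z\in Z_t}\frac{\xi_z^t}{\rho_z}\sum_ix_{iz}|e_{iz}|^2\Bigr).\label{eq:var}
\end{align}
By \eqref{eq:second} and \eqref{eq:survival}, the right side of \eqref{eq:var} has expectation at most $3(6+16\cdot\frac87)<81$.

To bound $T_t$, let $V_z$ be independent auxiliary vectors, with $V_z=P_ze_{iz}/p_i$ for a row $i$ drawn with probability $x_{iz}p_i/P_z$.
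Then $\E|\ip{V_z}{\theta}|=W_z(\theta)$ and $\E|V_z|^2=P_zQ_z$.
By Jensen's inequality, $T_t$ is at most the mean of $\NN((\xi_z^tV_z/\rho_z)_{z\in Z_t})$ over the auxiliary vectors.
Lemma~\ref{lem:sampling}, \eqref{eq:first} and $\rho_z\ge256KP_z$ yield
\[
\E[T_t\mid Z_t]\le\Bigl(\sum_{z\in Z_t}P_z\Bigr)^{1/2}+2\Bigl(\sum_{z\in Z_t}\frac{Q_z}{256K}\Bigr)^{1/2}.
\]
By \eqref{eq:survival} and Jensen's inequality, $\E T_t\le\frac98\,8^{-t/2}$, so $\sum_t\E T_t<2$.
Finally, apply Lemma~\ref{lem:sampling} to the independent paths, using \eqref{eq:mean} and \eqref{eq:var}, and average over the rounds.
This gives the bound $6+32+2\sqrt{81}=56$.
\qed
\end{proof}

The trace condition in this lemma is the reason for reducing the rank first.

\begin{lemma}\label{lem:coarse}
One can compute in expected polynomial time a partition with at most $3600g$ groups and cost at most $10^6\delta$.
\end{lemma}

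\begin{proof}
Take $B$ from Lemma~\ref{lem:rank}, so that $\|B-C^*\|\le49\delta$.
Let $F(x)$ have the row $x_{iz}(B_i-B_z)$ for each pair $(i,z)$.
Minimise $\gamma(F(x))$ subject to \eqref{eq:lp} with $K=g$.
This is a semidefinite programme.
A feasible solution sets $x_{iz}=y_z=1/|G|$ for $i,z\in G\in\G^*$, and $x_{iz}=0$ otherwise.
For this solution, the triangle inequality gives
\begin{equation}\label{eq:pairs}
\|F(x)\|=\max_v\sum_{G\in\G^*}\frac1{|G|}\sum_{i,z\in G}|\ip{B_i-B_z}{v}|\le2\|B-C^*\|.
\end{equation}
An optimal $x$ therefore has $\Gamma:=\max\{\gamma(F(x)),\delta_0\}\le196\delta$.

Take $\omega$ and $U$ from Lemma~\ref{lem:euclid}, and put $p_i=\sum_z\omega_{iz}$ and $u_i=UB_i/2$.
Set $x_{iz}$ to zero whenever $x_{iz}<\omega_{iz}/(2p_i)$.
Each row loses at most half of its weight.
Renormalising gives $x'\le2x$ with $x'_{iz}/p_i\le4x_{iz}^2/\omega_{iz}$.
Thus $x'$ and $2y$ satisfy \eqref{eq:lp} with $K=2g$, and the associated matrix $S$ satisfies $S\preceq I$.
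Its rank is less than $2g$, so $\tr S\le K$.

Sample $\sigma$ by Lemma~\ref{lem:rounding}, and let $B_\sigma$ have the rows $B_{\sigma(i)}$.
Then $\E\|B-B_\sigma\|\le4\Gamma\cdot56$.
With probability at least $1/3$, we have both $|\sigma([n])|\le3600g$ and $\gamma(B-B_\sigma)\le1344\Gamma$.
Repeat until both tests succeed, and group the rows by their value of $\sigma$.
By \eqref{eq:centres}, the cost is at most $2(48+1344\cdot196)\delta<10^6\delta$.
\qed
\end{proof}

\subsection{Removal of Surplus Groups}

If a partition has noticeably more than $g$ groups, many of them overlap the same optimal groups.
We dissolve some of these and spread their rows over the others.

\begin{lemma}\label{lem:close}
Let $0<\eta\le1$, and let $\Q$ have $s\ge(1+\eta)g$ groups.
One can compute in expected polynomial time a partition with at most $(1-\eta/32)s$ groups and cost at most $3600(\cost(\Q)+\delta)/\eta$.
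\end{lemma}

\begin{proof}
Let $\bar A=\Pi_\Q A$, and let $c_Q$ be its row on the group $Q$.
Consider numbers $t_{QQ'}\ge0$, for $Q\ne Q'$, with
\[
\sum_{Q'}t_{QQ'}\le1\quad\text{for all }Q,
\qquad\sum_{Q,Q'}t_{QQ'}\ge s-g.
\]
Minimise $\gamma(F(t))$, where $F(t)$ has the rows $|Q|\,t_{QQ'}(c_Q-c_{Q'})$.

For a feasible solution, draw $i$ uniformly from $Q$, draw $z$ uniformly from the group of $\G^*$ containing $i$, and let $t_{QQ'}=\Pr[z\in Q']$.
The omitted diagonal terms sum to
\[
\sum_{G\in\G^*}\sum_Q\frac{|Q\cap G|^2}{|Q||G|}\le g.
\]
As in \eqref{eq:pairs}, this solution has $\|F(t)\|\le2\|\bar A-C^*\|$.
An optimal $t$ therefore has $\Gamma:=\max\{\gamma(F(t)),\delta_0\}\le4(\cost(\Q)+\delta)$.

Take $\omega$ and $U$ from Lemma~\ref{lem:euclid}, and put $e_{QQ'}=U(c_Q-c_{Q'})$.
These vectors span at most $s$ dimensions.
Cauchy--Schwarz and taking the trace give, respectively,
\[
\sum_{Q,Q'}|Q|\,t_{QQ'}|\ip{e_{QQ'}}{\theta}|\le|\theta|,
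\qquad
\sum_{Q,Q'}\frac{(|Q|\,t_{QQ'})^2}{\omega_{QQ'}}|e_{QQ'}|^2\le s.
\]
Set $t_{QQ'}$ to zero whenever $t_{QQ'}<\eta s\,\omega_{QQ'}/4$.
Since $s-g\ge\eta s/2$, a total weight of at least $\eta s/4$ remains.
The second inequality now implies $\sum|Q|\,t_{QQ'}|e_{QQ'}|^2\le4/\eta$.

For a uniformly random subset $\Q_0\subseteq\Q$, the pairs leading from $\Q_0$ to its complement have expected weight at least $\eta s/16$.
Find a subset attaining this by conditional expectations.
Each group sends weight at most one, so at least $\eta s/32$ groups in $\Q_0$ send weight at least $\eta/32$ to the complement.
Dissolve these groups.
Each row of a dissolved group $Q$ independently joins a group $Q'\notin\Q_0$, chosen proportionally to $t_{QQ'}$, and thus with probability at most $32t_{QQ'}/\eta$.

Let $C$ assign to each row the vector $c_Q$ of the group $Q$ it now belongs to.
Lemmas~\ref{lem:euclid} and~\ref{lem:sampling} give
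\[
\E\|\bar A-C\|\le2\Gamma\bigl(32/\eta+2\sqrt{128}/\eta\bigr)\le110\Gamma/\eta.
\]
Repeat the random assignment until $\gamma(\bar A-C)\le440\Gamma/\eta$, which holds with probability at least $1/2$.
The cost bound follows from \eqref{eq:centres}.
\qed
\end{proof}

\subsection{Approximation Guarantees}

\begin{theorem}\label{th:cluster}
Let $A$ be a real matrix, and let $\delta$ be the minimum of $\|A-\Pi_\G A\|$ over partitions of its rows into at most $g$ groups.
\begin{enumerate}
\item For every fixed $\eta\in(0,1]$, one can compute in expected polynomial time a partition with at most $(1+\eta)g$ groups and cost at most $c_\eta\delta$, where $c_\eta=(2/\eta)^{O(1/\eta)}$.
\item One can compute a partition with at most $g$ groups and cost $O(\delta)$ in expected time $2^{O(g^2\log2g)}$ times a polynomial in the size of $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, start from Lemma~\ref{lem:coarse} and apply Lemma~\ref{lem:close} while there are at least $(1+\eta)g$ groups.
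This happens $O(1/\eta)$ times.

For the second part, let $\Q$ be the result for $\eta=1$, and let $\bar A=\Pi_\Q A$.
Round every non-zero number $|Q\cap G|$, for $Q\in\Q$ and $G\in\G^*$, up to a power of two.
There are at most $(\log_2n+3)^{2g^2}\le2^{O(g^2\log2g)}n$ possible tables of rounded values, and we try all of them.
For each table, distribute the rows of each $Q$ over $g$ new groups without exceeding the table entries, if this is possible.

For the correct table it is possible.
Let $C$ assign to each new group the row that $C^*$ has on the corresponding optimal group.
Every row of $\bar A-C$ is also a row of $\bar A-C^*$, and its multiplicity has at most doubled.
Hence $\|\bar A-C\|\le2\|\bar A-C^*\|\le2(c_1+1)\delta$, and the cost is $O(\delta)$ by \eqref{eq:centres}.
Returning the partition that minimises $\gamma(A-\Pi_\G A)$ loses at most another factor of two.
\qed
\end{proof}

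We can now state the main result.

\begin{theorem}\label{th:main}
Let $M$ be a positive pairwise FG whose randvars have a common range of size $q$, and let $1\le g\le n$.
For every fixed $\eta\in(0,1]$, one can compute in expected polynomial time a partition $\G$ with at most $(1+\eta)g$ groups such that
\[
D_{CD}(P_M,P_{M_\G})\le C_\eta\,q^6\,D_{CD}(P_M,P')
\]
for every positive distribution $P'$ that is exchangeable with respect to some partition with at most $g$ groups.
The constant $C_\eta$ depends only on $\eta$.
The same holds with $|\G|\le g$ and an absolute constant, in expected time $2^{O(g^2\log2g)}$ times a polynomial in the size of $M$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:cluster} to the parameter matrix.
Lemma~\ref{lem:reduction} gives $\delta\le640q^4\opt_g$ and $\alpha(\G)\le4q^2\cost(\G)$.
Proposition~\ref{prop:distance} gives $D_{CD}(P_M,P_{M_\G})\le2\alpha(\G)$ and $\opt_g\le D_{CD}(P_M,P')$.
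\qed
\end{proof}

The competitor $P'$ need not be pairwise, and only the running time is random.
The theorem applies, for example, to two-variable Markov logic networks with finite weights and arbitrary evidence on pairs of distinct objects, a setting studied in~\cite{Evidence}.
Summing out the unobserved binary atoms leaves a positive pairwise FG over the unary types of the objects.

\begin{remark}
Commutative factors of any arity can be included.
Suppose that $M$ has further positive factors whose product is invariant under $\Sym(\G_0)$, for a given $\G_0$ with at most $g$ groups.
These factors do not affect the asymmetry of refinements of $\G_0$.
Append to the parameter matrix $A$ of the pairwise part the indicator vectors of the groups of $\G_0$, multiplied by a large number $\Lambda$.
Refinements of $\G_0$ keep their cost, which is at most $2\|A\|$, while all other partitions cost at least $\Lambda$.
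Theorem~\ref{th:main} thus holds with the competing partitions restricted to refinements of $\G_0$.
\end{remark}

For graphs, Theorem~\ref{th:cluster} gives near-optimal weakly regular partitions.

\begin{corollary}
For every fixed $\eta\in(0,1]$ and every symmetric matrix $A$, one can compute in expected polynomial time a partition $\G$ with at most $(1+\eta)g$ groups and
\[
\|A-\Pi_\G A\Pi_\G\|\le4c_\eta\min_{|\G'|\le g}\|A-\Pi_{\G'}A\Pi_{\G'}\|.
\]
\end{corollary}

\begin{proof}
For every partition with averaging matrix $\Pi$, symmetry gives
$\|A-\Pi A\Pi\|\le\|A-\Pi A\|+\|\Pi(A-A\Pi)\|\le2\|A-\Pi A\|$.
Conversely, \eqref{eq:centres} gives $\|A-\Pi A\|\le2\|A-\Pi A\Pi\|$.
\qed
\end{proof}

\section{Limits of Efficient Construction}\label{sec:limits}

Both results of this section concern Boolean randvars.
They apply to algorithms that only output a partition and need not estimate its asymmetry.
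The first shows that the slack $\eta$ cannot be dropped.

\begin{theorem}\label{th:exact}
Let $c\ge1$ be a constant.
Under the exponential time hypothesis (ETH), no polynomial-time algorithm, given $g$ and a positive pairwise Boolean FG, returns a partition $\G$ with $|\G|\le g$ and $\alpha(\G)\le c\opt_g$.
Under randomised ETH, this also holds for randomised algorithms.
\end{theorem}

The proof in Appendix~\ref{app:proofs} builds an FG with one mergeable pair of randvars per edge of a graph.
Errors partly cancel when the merged edges share endpoints, so a good partition exhibits a dense subgraph.
The second result shows that arity two is the limit.

\begin{theorem}\label{th:ternary}
Let $c\ge1$ be a constant.
Given $g$ and a positive Boolean FG with at most three arguments per factor, it is NP-hard to find a partition $\G$ with $|\G|\le cg$ and $\alpha(\G)\le c\opt_g$.
\end{theorem}

Here the randvars form grids, and the budget allows grouping either by rows or by columns.
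Which choice is good depends on the maximum of a cubic polynomial.
The details are again in Appendix~\ref{app:proofs}.

\section{Conclusion}

Approximate commutativity does not determine a canonical grouping, but for positive pairwise FGs over a fixed range a near-optimal grouping can be found efficiently.
With $(1+\eta)g$ groups, the error is within a constant factor of the best error achievable with $g$ groups.
Under standard assumptions, polynomial time allows neither $\eta=0$ nor arbitrary factors with three arguments.

Several questions remain open.
Practical use requires much smaller constants, and the right dependence on $\eta$ and $q$ is unknown.
Our method does not cover zero potentials.
It would also be useful to minimise the size of the counting table directly, since a few large groups can be more expensive for inference than many singletons.

\appendix

\section{Detailed Proofs}\label{app:proofs}

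\subsection{Proof of Lemma~\ref{lem:reduction}}

For $a,b\ne0$, write $h^a=(h_i(a))_i$ and $J^{ab}=(J_{ij}(a,b))_{i,j}$.

\emph{First inequality.}
Put $\kappa=\cost(\G)$, and let $S$ be the matrix of a permutation in $\Sym(\G)$.
Since $(S-I)\Pi_\G=0$, we have $\|(S-I)A\|\le2\kappa$.
The same bound holds for the submatrices $(S-I)h^a$ and $(S-I)J^{ab}$.
The blocks $J_{ii}$ are symmetric, so $(J^{ab})^\top=J^{ba}$, and thus $\|J^{ab}(S-I)^\top\|\le2\kappa$.
Therefore $\|SJ^{ab}S^\top-J^{ab}\|\le4\kappa$.
By \eqref{eq:rowmax}, deleting the diagonal of this difference at most doubles its norm.
Inserting the indicator vectors of the sets $\{i\mid r_i=a\}$ into \eqref{eq:canonical} gives
\[
|f(\br)-f(\br_\pi)|\le2(q-1)\kappa+\tfrac12(q-1)^2\cdot8\kappa\le4q^2\kappa.
\]

\emph{Second inequality.}
The function $\tilde f=f-\bar f$ has oscillation $o\le2\alpha(\G)$.
Let $E$ be the matrix of its parameters $\tilde h_i$ and $\tilde J_{ij}$, with $\tilde J_{ii}=0$.
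For disjoint $X,Y\subseteq[n]$, let $\br^{X,Y}$ equal $a$ on $X$, $b$ on $Y$, and $0$ elsewhere.
Then
\[
\sum_{i\in X,\,j\in Y}\tilde J_{ij}(a,b)=\tilde f(\br^{X,Y})-\tilde f(\br^{X,\emptyset})-\tilde f(\br^{\emptyset,Y})+\tilde f(\boldsymbol0),
\]
which has absolute value at most $2o$.
For arbitrary $X$ and $Y$, the sum is four times the expected sum over $(X\cap Z)\times(Y\setminus Z)$, where $Z$ is a uniformly random set.
Its absolute value is thus at most $8o$.
Splitting two sign vectors into their positive and negative parts gives $\|\tilde J^{ab}\|\le32o$.
Evaluating $\tilde f(\br^{X,\emptyset})-\tilde f(\boldsymbol0)$ now gives $|\sum_{i\in X}\tilde h_i(a)|\le5o$, and so $\|\tilde h^a\|\le10o$.
Altogether,
\[
\|E\|\le32q^2o\le64q^2\alpha(\G).
\]

For a group $G$ with at least two members, all blocks $\bar J_{ij}$ with distinct $i,j\in G$ equal one symmetric matrix $\bar J_G$.
Let $C$ be the matrix of the parameters of $\bar f$, with diagonal block $\bar J_G$ for each $i$ in such a group, and with diagonal block $J_{ii}$ for each singleton $\{i\}$.
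The rows of $C$ are constant on groups, and $A-C$ agrees with $E$ outside the diagonal blocks.

It remains to bound the diagonal blocks.
Let $|\cdot|_\infty$ denote the largest absolute entry, and put $m_i=|E_i|_\infty$.
Then $\sum_im_i\le\|E\|$ by \eqref{eq:rowmax}.
Order each group $G$ with at least two members cyclically.
For $i\in G$, let $i'$ be its successor and let $j=\nu(i)$.
Then
\[
d(i,j)\le d(i,i')\le m_i+m_{i'}
\qquad\text{and}\qquad
|J_{ii'}-\bar J_G|_\infty\le m_i.
\]
If $j\ne i'$, we use $J_{i'j}=J_{ji'}^\top$ and the symmetry of $\bar J_G$ to obtain
\[
|J_{ij}-\bar J_G|_\infty\le|J_{ij}-J_{i'j}|_\infty+|J_{ji'}-J_{ii'}|_\infty+|J_{ii'}-\bar J_G|_\infty\le3m_i+2m_{i'}.
\]
The resulting bound also holds if $j=i'$, and it passes to the symmetrised block $J_{ii}$.
The absolute entries of the diagonal blocks of $A-C$ therefore sum to at most $5(q-1)^2\|E\|$.
Hence $\|A-C\|\le5q^2\|E\|$, and \eqref{eq:centres} completes the proof.
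\qed

\subsection{Proof of Theorem~\ref{th:exact}}

We use the following consequence of a theorem of Manurangsi~\cite{Manurangsi}.
Under ETH, for every constant $\zeta>0$, no polynomial-time algorithm, given a graph $(V,E)$ and a number $s$, distinguishes graphs with an $s$-clique from graphs in which every $s$ vertices span at most $\zeta\binom s2$ edges.
His reduction is deterministic, so the randomised version follows from randomised ETH.
We may assume that $c$ is an integer, $s\ge2$ and $|E|\ge\binom s2$.

Let $L$ be the smallest power of two with $L\ge|E|$.
Assign distinct rows $H_e$ of an $L\times L$ Hadamard matrix to the edges.
All randvars take values $\pm1$.
There is a vector $w_v$ of $L$ randvars for each vertex $v$, and there are two randvars $z_e,z'_e$ for each edge $e$.
Label the randvars by distinct integers, except that $z_e$ and $z'_e$ share their label.
With $\Lambda=2|E|+2cs^2$, define
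\[
f=\frac1L\sum_{e\in E}\sum_{v\in e}z_e\ip{H_e}{w_v}+\Lambda\sum_{\text{randvars }R}\operatorname{label}(R)\cdot R.
\]
Let $g$ be the number of randvars minus $\binom s2$.

A partition that joins two different labels has asymmetry at least $2\Lambda-4|E|=4cs^2$.
Any other partition with at most $g$ groups joins $z_e$ with $z'_e$ for the edges in a set $F$ with $|F|\ge\binom s2$.
Its asymmetry is
\[
\frac2L\max_w\sum_{e\in F}\Bigl|\sum_{v\in e}\ip{H_e}{w_v}\Bigr|
=\frac2L\max_{z\in\{\pm1\}^F}\sum_v\Bigl\|\sum_{e\in F,\,e\ni v}z_eH_e\Bigr\|_1.
\]
Put $\Phi(F)=\sum_v\sqrt{\deg_F(v)}$.
By orthogonality and Cauchy--Schwarz, the asymmetry is at most $2\Phi(F)$.
A sum of $d$ random signs has expected absolute value at least $\sqrt d/2$, so the asymmetry is at least $\Phi(F)$.

Run the assumed algorithm, and accept if its output has at most $g$ groups, respects the labels, and satisfies $\Phi(F)\le2cs^{3/2}$.
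If there is an $s$-clique, then $\opt_g\le2s^{3/2}$, so we accept.

Conversely, suppose that we accept.
The vertices with $\sqrt{\deg_F(v)}\le\sqrt s/(16c)$ have total degree at most $s^2/8$.
There are at most $32c^2s$ other vertices, and they span at least $\binom s2-s^2/8\ge s^2/8$ edges.
Padding this set, or choosing a random subset of it, gives $s$ vertices that span $\Omega(s^2/c^4)$ edges.
For sufficiently small $\zeta$, this excludes the second case.
\qed

\subsection{Proof of Theorem~\ref{th:ternary}}

Assume that $c$ is an integer, and put $K=9c$ and $\vartheta=1/(100cK^3)$.
Consider $m$ equations $x_ix_jx_l=b$ over $\{\pm1\}$, each in three distinct variables.
By H{\aa}stad's theorem~\cite{Hastad}, it is NP-hard to distinguish systems in which a fraction $3/4$ of the equations can be satisfied (\emph{yes}) from systems in which at most a fraction $(1+\vartheta^2)/2$ can be satisfied (\emph{no}).
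Let $F(x)$ be the sum of the $m$ monomials $b\,x_ix_jx_l$.
In the yes case, $F(x^*)\ge m/2$ for some $x^*$.
In the no case, $|F|\le\vartheta^2m$, because $F$ is odd.

For each variable $x_i$ that occurs $d_i\ge1$ times, list $d_i$ copies of the quadratic polynomial $\partial_iF/d_i$.
This gives $N=3m$ polynomials $T_1,\dots,T_N$ with $|T_k|\le1$ and $\sum_k|T_k|=\sum_i|\partial_iF|$.
\begin{itemize}
\item In the yes case, $\sum_k|T_k(x^*)|\ge3F(x^*)\ge N/2$. Hence $|T_k(x^*)|\ge1/4$ for at least $N/3$ indices $k$.
\item In the no case, $F$ is multilinear and homogeneous, so $|F(x\pm y)|\le8\vartheta^2m$ for all sign vectors $x,y$. The identity $\sum_iy_i\partial_iF(x)=\frac12(F(x+y)-F(x-y))-F(y)$ gives $\sum_k|T_k(x)|\le3\vartheta^2N$ for all $x$.
\end{itemize}

The FG has as its $\pm1$-valued randvars the $n_0\le N$ occurring variables $x_i$, two randvars $w_1,w_2$, and grid randvars $z_{kst}$ for $k\in[N]$ and $s,t\in[K]$.
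Its log-potential is the cubic polynomial
\[
f=\sum_{k,s,t}z_{kst}\bigl(s\,T_k(x)+\vartheta\,t\,w_1+k\,w_2\bigr).
\]
Put $g=NK+n_0+2\le2NK$.
Keep $x_i,w_1,w_2$ as singletons.
Grouping the grid by $(k,s)$ shows that $\opt_g\le2\vartheta NK^3$.
In the no case, grouping it by $(k,t)$ shows that $\opt_g\le6\vartheta^2NK^3$.

Let $\G$ satisfy $|\G|\le cg$ and $\alpha(\G)\le c\opt_g$.
For a vector $u$ indexed by the grid, let $\dev(u)$ be the sum of the absolute deviations of its entries from the medians of their groups, where each group is restricted to the grid.
This is a seminorm and can be computed in polynomial time.

Fix $x,w_1,w_2$, and let $u$ be the vector of coefficients of the $z_{kst}$ in $f$.
In each group, order the grid randvars by $u$, give the upper half the value $1$ and the rest the value $-1$, and then reverse the order.
This changes $f$ by $2\dev(u)$, so $\dev(u)\le\alpha(\G)$.
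Each of the three summands of $u$ is an average of vectors $\pm u$ over the choices of $w_1,w_2$.
Writing each vector as its entry at $(k,s,t)$, we obtain
\[
\dev(sT_k(x))\le\alpha(\G),\qquad\vartheta\dev(t)\le\alpha(\G),\qquad\dev(k)\le\alpha(\G).
\]
In the no case, it follows that $\dev(t)\le6c\vartheta NK^3\le N$.

In the yes case, $\alpha(\G)\le N/50$.
Suppose that $\dev(t)\le N$ here as well.
Call $(k,s,t)$ \emph{typical} if $|T_k(x^*)|\ge1/4$, if $k$ and $t$ differ from their group medians by less than $1/2$, and if $sT_k(x^*)$ differs from its group median by less than $1/8$.
Two typical triples in one group agree in $k$ and $t$, and therefore also in $s$.
So each group contains at most one typical triple.
By Markov's inequality, however, the number of typical triples is at least
\[
\frac{NK^2}3-\frac{2N}{50}-2N-\frac{8N}{50}>(27c^2-3)N>18c^2N\ge cg,
\]
a contradiction.
Testing whether $\dev(t)\le N$ thus distinguishes the two cases.
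\qed

\end{document}
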